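# The Sample Complexity of Nash Equilibria of Static Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The players of a prediction game care about expected costs, but they only see a sample. We study how large this sample must be before any algorithm, with unlimited computation, can find an approximate Nash equilibrium of the expected game. For convex games whose sampled gradients are bounded and Lipschitz in mean square, the minimax error is determined by the metric entropy of the action space, up to a logarithmic factor. On every compact convex action space, finding one equilibrium is therefore essentially as hard as estimating the gradient everywhere, even if the equilibrium is unique. On an $m$-dimensional ball, the optimal residual from $n\ge m$ examples is of order $\sqrt{m/n}$. By contrast, minimization and monotone games have dimension-free rates. We then show that the barrier occurs in prediction games with bounded inputs, logistic losses, and $l_2$-regularizers: at a small fixed accuracy, $\Theta(m)$ examples are necessary and sufficient. This lower bound uses general convex perturbation sets and a small constant regularization parameter for the learner.

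## 1 Introduction

A spam filter is applied to messages that were written with the filter in mind. Brückner and Scheffer [1] model this situation as a single-shot game between a learner and a data generator whose costs need not be antagonistic, and they propose to play a Nash equilibrium. Closely related equilibria are studied in strategic classification [4] and, as *performatively stable* models, in performative prediction [5].

In this model, both players want to minimize their loss on future data. Because the distribution is unknown, [1] and its successors [2, 3] substitute a training sample, and they study uniqueness and computation in the resulting empirical game. This leaves open how many examples it takes to find an equilibrium of the game that is actually played.

One can always estimate the entire game uniformly and solve the estimate [6]. The number of examples then grows with the dimension, which exceeds $10^5$ in the experiments of [1]. For a single decision maker, this expense is avoidable. Stochastic convex optimization has dimension-free sample complexity although uniform convergence fails [7], and the linear lower bound of Feldman [8] concerns empirical risk minimization only. Dimension-free rates are also known for monotone games [9], for stationary points of non-convex functions [11], and for performatively stable *mixtures* of models [12]. Strong monotonicity gives fast rates [10]. The known obstacles for general equilibria are computational: PPAD-hardness and exponential query complexity [13, 14, 15]. Those instances are free of noise, so one fully observed example determines their solution.

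We show that equilibria also face a statistical obstacle.

- **Convex costs.** Assume that sampled gradients are bounded and Lipschitz in mean square. On every compact convex action space, the minimax errors for finding one equilibrium and for estimating the gradient uniformly agree up to a logarithmic factor. On balls, they agree up to a constant (Theorem 1).
- **Logistic losses.** Prediction games with $m$ features, inputs of norm at most one, $l_2$-regularizers, and general convex perturbation sets require $\Theta(m)$ examples, if the accuracy and the learner's regularization parameter are small constants (Theorem 2). This holds for the opposed losses of [1] when each spammer alters two messages jointly. It also holds for single messages when legitimate senders adapt as well.

Both lower bounds hold for games with a unique equilibrium, in which each player's best response can be learned at a dimension-free rate.

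The hard games hide their equilibrium at the end of an exponentially long path. Each example reveals a random subset of the links of this path. A small sample leaves many links unrevealed, and the true end then looks exactly like the end of any other fragment. Paths have been embedded into Lipschitz maps by Lin and Sternfeld [16], by Hirsch et al. [13], and by Rubinstein [14]; our embedding is a variant of theirs that is additive over the links. Randomly masked and rescaled gradients appear in the oracle lower bounds of Arjevani et al. [17]. Our upper bounds use known tools, namely robust mean estimation [18] and chaining (compare [19]). The contribution lies in the lower bounds.

Section 2 defines the games and the learning problem. Section 3 treats convex costs, and Section 4 treats logistic losses. Section 5 concludes.

## 2 Modeling the Game

Norms are Euclidean, and $c,C>0$ denote universal constants that may change between occurrences. Let $\ell(t)=\log(1+e^t)$ and $\sigma=\ell'$.

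An example is a *sender* $\zeta=(x,y,K)$, drawn from an unknown distribution $q$. It consists of messages $x=(x_1,\dots,x_k)$ in $\mathbb R^m$, a label $y$ with $y=+1$ for spam, and a compact convex set $K\ni x$ of tuples into which $x$ can be transformed. All messages in these tuples have norm at most one. The learner chooses $w$ from a compact convex set $A_{+1}$. The adversary chooses a transformation $\phi$ with $\phi(\zeta)\in K$. With $\lambda_{+1},\lambda_{-1}>0$, the expected costs are

$$\theta_{+1}(w,\phi)=\mathbb E\sum_{j=1}^k\ell\big(-y\,w^{\mathsf T}\phi(\zeta)_j\big)+\frac{\lambda_{+1}}2\|w\|^2,\tag{1}$$

$$\theta_{-1}(w,\phi)=\mathbb E\sum_{j=1}^k\Big[\ell\big(w^{\mathsf T}\phi(\zeta)_j\big)+\frac{\lambda_{-1}}2\|\phi(\zeta)_j-x_j\|^2\Big].\tag{2}$$

We consider two classes of games.

- In an *adversarial game*, $k=2$, and $K=\{x\}$ whenever $y=-1$. Only spam can be altered, and on spam the two losses are those of the experiments in [1].
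- In a *strategic game*, $k=1$, and all senders may alter their message in order to pass the filter.

The adversary's best response $z_\zeta(w)\in K$ is unique and is computed sender by sender, without knowledge of $q$. We therefore measure a model by the learner's regret

$$\operatorname{Reg}(w)=\theta_{+1}(w,z(w))-\min_{w'\in A_{+1}}\theta_{+1}(w',z(w)).\tag{3}$$

The pair $(w,z(w))$ is an $\epsilon$-Nash equilibrium exactly if $\operatorname{Reg}(w)\le\epsilon$. Transformations that agree almost surely are identified. The learner's gradient against the best response is the mean of

$$F_\zeta(w)=\lambda_{+1}w-\sum_{j}y\,\sigma\big(-y\,w^{\mathsf T}z_\zeta(w)_j\big)\,z_\zeta(w)_j.\tag{4}$$

The sender's cost is $\lambda_{-1}$-strongly convex, and its gradient is Lipschitz in $w$. Hence $z_\zeta$ and $F_\zeta$ are bounded and Lipschitz on $\{\|w\|\le3\}$, with constants that depend only on $\lambda_{\pm1}$.

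More generally, let $A\subset\mathbb R^m$ be compact and convex with diameter one, and let $\Pi_A$ be the projection onto $A$. Let $F_\zeta:A\to\mathbb R^m$ be a random field with mean $F$. The *residual* of $u\in A$ is

$$\operatorname{res}_F(u)=\|u-\Pi_A(u-F(u))\|.\tag{5}$$

If $F$ is the pseudo-gradient of a game whose costs are convex in each player's own action, the zeros of the residual are the Nash equilibria. We call the distribution *admissible* if, for all $u,u'\in A$,

$$\mathbb E\|F_\zeta(u)\|^2\le1,\qquad \mathbb E\|F_\zeta(u)-F_\zeta(u')\|^2\le\|u-u'\|^2.\tag{6}$$

We call it *bounded* if these inequalities hold for every $\zeta$ without the expectation. In both cases $F$ is 1-Lipschitz, and an equilibrium exists by Brouwer's theorem.

An algorithm observes $n$ independent examples completely, including the whole set $K$ or the whole field $F_\zeta$. It may be randomized and has no computational limits. In particular, it can simulate any number of deployments against these $n$ senders.

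Let $R_n(A)$ be the infimum of all $\epsilon$ for which some algorithm returns $\hat u$ with $\operatorname{res}_F(\hat u)\le\epsilon$, with probability at least $4/5$, for every admissible distribution. Define $U_n(A)$ in the same way for the task of returning $\hat F$ with $\sup_A\|\hat F-F\|\le\epsilon$.

## 3 Sample Complexity for Convex Cost Functions

Let $M(r)$ be the largest number of points of $A$ with pairwise distances at least $r$, and let

$$S_n(A)=\sup_{0<r\le1}\ r\,\min\Big\{1,\sqrt{\log M(r)/n}\Big\}.\tag{7}$$

This quantity governs both tasks.

**Theorem 1.** *For every compact convex $A\subset\mathbb R^m$ of diameter one and every $n\ge1$,*

$$c\,S_n(A)\ \le\ R_n(A)\ \le\ 2U_n(A)\ \le\ C\,S_n(A)\log\frac{2}{S_n(A)}.\tag{8}$$

*If $A$ is a ball, then $R_n(A)$ and $U_n(A)$ are both of order $\min\{1,\sqrt{m/n}\}$. If only bounded distributions are allowed, the minimax residual is still at least $c\sup_{0<r\le1} r\min\{1,\log M(r)/n\}$. The lower bounds hold under the promise that the equilibrium is unique.*

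The proof needs two lemmas. For a permutation $\pi$ of $\{1,\dots,N\}$, set $\pi(0)=0$ and

$$E(\pi)=\{0\}\cup\{(\pi(i-1),\pi(i)):1\le i\le N\}.$$

We call the pairs *links*, and $0$ the start. The first lemma turns this path into a map.

**Lemma 1.** *There are universal constants $L,\kappa,\delta,c_1,M_0>0$ with the following property. Let $M\ge M_0$ points with pairwise distances at least $r$ lie in a ball of radius $2r$. After a translation that moves one of them to the origin, there are disjoint six-point subsets $V_0,\dots,V_N$ with $N\ge\max\{7,M^{c_1}\}$, and maps $T_e:\mathbb R^m\to\mathbb R^m$ for the start and for all possible links. With $V_{(i,j)}=V_i\cup V_j$ and $T_\pi=\sum_{e\in E(\pi)}T_e$, the following holds for every $\pi$.*

*(a) $T_e$ is $L$-Lipschitz and equals $\sum_{v\in V_e}f_{e,v}\,v$. The coefficient functions $f_{e,v}$ are non-negative and $(L/r)$-Lipschitz, have sum at most one, and vanish at distance $\kappa r/4$ or more from $\operatorname{conv}V_e$. Every point is within $\kappa r/2$ of $\operatorname{conv}V_e$ for at most two $e\in E(\pi)$.*

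*(b) $T_\pi$ maps into the convex hull of the given points and has exactly one fixed point.*

*(c) There is a function $D$, independent of $\pi$, such that $\|u-T_\pi(u)\|<\delta r$ implies $D(u)=\pi(N)$.*

The proof is given in the appendix. The second lemma shows that a small sample does not reveal $\pi(N)$.

**Lemma 2.** *Let $\pi$ be uniformly random. Given $\pi$, let $E_1,\dots,E_n$ be independent subsets of $E(\pi)$ that contain each element independently with probability $p\le1/2$. If $pn\le\frac14\log N$, then any guess of $\pi(N)$ based on $E_1,\dots,E_n$ is correct with probability at most $2/\sqrt N$.*

*Proof.* Every $E(\pi)$ has $N+1$ elements. Hence all permutations that contain the observed links have the same likelihood, and the posterior is uniform on them.

Let $Z$ be the number of links that occur in no $E_i$. The observed links divide $\{0,\dots,N\}$ into $Z+1$ directed paths, one of which begins at $0$. The consistent permutations are the $Z!$ arrangements of the other paths. If $Z\ge1$, then $\pi(N)$ is therefore uniform on the ends of these $Z$ paths.

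The variable $Z$ is binomial with $N$ trials and success probability $(1-p)^n\ge e^{-2pn}\ge N^{-1/2}$. A guess is thus correct with probability at most

$$\mathbb E\frac{2}{Z+1}\le\frac{2}{(N+1)(1-p)^n}\le\frac2{\sqrt N}.\qquad\square$$

*Proof of Theorem 1.* We begin with the lower bounds. Set $\alpha=1/2$ for admissible distributions and $\alpha=1$ for bounded distributions. Fix $r\le1$. We show that the minimax residual is at least $cr\min\{1,\log M(r)/n\}^\alpha$.

*Choosing a scale.* Let $X_0$ be an $r$-separated set of size $M(r)\ge2$, and let $X_{j+1}$ be a maximal $2^{j+1}r$-separated subset of $X_j$. Some ball of radius $2^{j+1}r$ contains $M_j\ge|X_j|/|X_{j+1}|$ points of $X_j$. Eventually $|X_j|=1$, so $\sum_j\log M_j\ge\log M(r)$. Hence $\log M_j\ge2^{-j-1}\log M(r)$ for some $j$. With $r'=2^jr$ and $M'=M_j\ge2$, we have $r\le r'\le1$ and

$$r'\min\{1,\log M'/n\}^\alpha\ \ge\ \tfrac12\,r\min\{1,\log M(r)/n\}^\alpha.\tag{9}$$

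*Many points.* If $M'$ is large enough for Lemma 1, apply it at scale $r'$ and translate $A$ accordingly. Let $p=\min\{1/2,\log N/(4n)\}$ and $a=1/(3+4L)$. Draw $E\subseteq E(\pi)$ as in Lemma 2, and define

$$F_E(u)=a\,p^\alpha\Big(u-\frac1p\sum_{e\in E}T_e(u)\Big).\tag{10}$$

At most two terms of the sum are nonzero at any point, and each has norm at most one. The multiplier $p^{\alpha-1}\mathbf 1[e\in E]$ has second moment one if $\alpha=1/2$, and it is at most one if $\alpha=1$. By the triangle inequality, the distribution is admissible or bounded, respectively.

The mean field is $F(u)=ap^\alpha(u-T_\pi(u))$. Since $u-F(u)$ is a convex combination of $u$ and $T_\pi(u)\in A$,

$$\operatorname{res}_F(u)=ap^\alpha\|u-T_\pi(u)\|.$$

The equilibrium is unique by Lemma 1(b). By Lemma 1(c), any point with residual below $ap^\alpha\delta r'$ reveals $\pi(N)$. The sample is a function of $E_1,\dots,E_n$ that does not involve $\pi$. By Lemma 2, every algorithm therefore has some $\pi$ on which it finds such a point with probability at most $2/\sqrt7<4/5$. As $\log N\ge c_1\log M'$, Inequality 9 gives the claim.

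*Few points.* Otherwise $M'$ is bounded by a constant, and by Inequality 9 it suffices to prove a bound of $cn^{-\alpha}$. Translate $A$ so that it contains $0$ and a unit vector $v$. Let $p=1/(2n)$, and consider the field $\frac12p^\alpha(u-Bv/p)$, where $B$ is either identically zero or Bernoulli with mean $p$. Both distributions satisfy the required bounds.

The two residuals are $\frac12p^\alpha\|u\|$ and $\frac12p^\alpha\|u-v\|$, and they cannot both be below $p^\alpha/4$. In the Bernoulli case, all $n$ draws are zero with probability at least $1/2$. An algorithm that succeeds with probability $4/5$ in the first case thus fails with probability at least $2/5$ in the second.

*Upper bounds.* We have $|\operatorname{res}_{\hat F}(u)-\operatorname{res}_F(u)|\le\|\hat F(u)-F(u)\|$. If $\hat F$ has uniform error at most $\epsilon$, then a point with $\operatorname{res}_{\hat F}\le\epsilon$ exists, and every such point has $\operatorname{res}_F\le2\epsilon$. This proves $R_n\le2U_n$.

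To construct $\hat F$, we use the following fact [18]. Given $t\ge1$ and $n$ independent copies of a random vector with second moment at most $s^2$, the mean can be estimated within $Cs\min\{1,\sqrt{t/n}\}$ with probability at least $1-e^{-t}$. The estimator is the geometric median of block means, or zero if $t$ is of order $n$ or larger.

---

**Algorithm 1** Equilibrium from a Chained Gradient Estimate

**Require:** Sample, action space $A$, depth $J$, tolerance $\epsilon$.

1. Let $A_0$ consist of one point of $A$. For $1\le j\le J$, choose a maximal $2^{-j}$-separated set $A_j\subseteq A$. The parent $v^-$ of $v\in A_j$ is a nearest point of $A_{j-1}$.
2. Estimate $F$ on $A_0$, and estimate $F(v)-F(v^-)$ for each $v\in A_j$ with $j\ge1$. At level $j$, use $t_j=\log|A_j|+j+3$.
3. Let $\hat F(u)$ be the sum of these estimates along the chain of parents that starts at a point of $A_J$ nearest to $u$.
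4. Return any $\hat u$ with $\operatorname{res}_{\hat F}(\hat u)\le\epsilon$, if one exists.

---

The increments at level $j$ have second moment at most $4^{1-j}$. With probability at least $1-\sum_je^{-j-3}>4/5$, all estimates succeed, and then

$$\sup_A\|\hat F-F\|\le2^{-J}+C\sum_{j=0}^J2^{-j}\min\Big\{1,\sqrt{\frac{\log M(2^{-j})+j+3}{n}}\Big\}.\tag{11}$$

Since $S_n(A)\ge\sqrt{(\log2)/n}$, the right side is at most $2^{-J}+C(J+1)S_n(A)$. Taking $J=\lceil\log_2(1/S_n(A))\rceil$ proves Inequality 8.

For a ball, volume comparison gives $M(r)\le(1+1/r)^m$ and $M(1/4)\ge2^m$. The first inequality bounds the sum in Inequality 11 by $C\sqrt{m/n}$ for all $J$, and $U_n\le1$ always holds. The second gives the matching lower bound. $\square$

For bounded as well as admissible distributions, the number of examples needed for a small residual $\epsilon$ thus lies between $\log M(C\epsilon)$ and $C\epsilon^{-2}\log M(\epsilon/C)$. A family of action spaces has uniformly learnable equilibria exactly if its metric entropy is bounded at every scale.

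Two players with quadratic costs suffice for the lower bound. Consider the standard imitation game (see [20]) on $A\times A$ with costs

$$\theta_{+1}(u,v)=\tfrac12\|u-v\|^2,\qquad\theta_{-1}(u,v)=\tfrac12\|v-u\|^2+F(u)^{\mathsf T}v.$$

The best responses are $v$ and $\Pi_A(u-F(u))$. By strong convexity, every $\epsilon$-Nash equilibrium has $\operatorname{res}_F(u)\le2\sqrt{2\epsilon}$. Conversely, at $(\hat u,\Pi_A(\hat u-\hat F(\hat u)))$ the two regrets are at most $\frac12\operatorname{res}_{\hat F}(\hat u)^2$ and $\frac12\|\hat F(\hat u)-F(\hat u)\|^2$. For admissible distributions on a ball and small $\epsilon$, these games therefore have sample complexity $\Theta(m/\epsilon)$.

## 4 Sample Complexity for Logistic Loss Functions

The field in Equation 4 is restricted, because it must arise from senders who minimize a convex cost. We now show that this restriction does not remove the dependence on the dimension.

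**Theorem 2.** *There are universal constants $c,\epsilon_0,\lambda_0,m_0>0$ such that the following holds, both for adversarial games and for strategic games. In (a) and (b), let $m\ge m_0$, $\lambda_{-1}=1$, and $0<\lambda_{+1}\le\lambda_0$.*

*(a) Let $A_{+1}=\{(1,0,u):u\in\mathbb R^{m-2},\ \|u\|\le1\}$, let $0<\epsilon\le\epsilon_0$, and let $n\le cm/\sqrt\epsilon$. For every algorithm there is a distribution $q$ such that the game has a unique Nash equilibrium, and the algorithm attains $\operatorname{Reg}\le\epsilon$ with probability at most $e^{-cm}$.*

*(b) Let $A_{+1}=\{w:\|w\|\le2\}$ and $n\le cm$. For every algorithm there is a distribution $q$ on which it attains $\operatorname{Reg}\le\epsilon_0$ with probability at most $e^{-cm}$.*

*(c) For all $\lambda_{\pm1}>0$, every compact convex $A_{+1}\subseteq\{w:\|w\|\le2\}$, and $0<\epsilon\le1$, some algorithm attains $\operatorname{Reg}\le\epsilon$ with probability at least $4/5$ from $O(m/\epsilon)$ examples, for every $q$. The implied constant depends only on $\lambda_{\pm1}$.*

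The main step is to construct a sender with a prescribed best response. Write $w(u)=(1,0,u)$ for $u$ in the ball $\mathcal B=\{u\in\mathbb R^{m-2}:\|u\|\le2\}$. Let $\bar t_1=0$ if $k=1$, and let $(\bar t_1,\bar t_2)=(\frac12,-\frac12)$ if $k=2$. In both cases, $\sum_j\sigma(\bar t_j)=k/2$.

**Lemma 3.** *There is a universal $\mu\in(0,\frac1{10})$ with the following property. Let $t_j-\bar t_j:\mathcal B\to\mathbb R$, $\xi_j:\mathcal B\to\mathbb R^{m-2}$, and $\Phi:\mathcal B\to\mathbb R$ be bounded by $100\mu$ and $100\mu$-Lipschitz. Suppose that $\Phi$ is differentiable and $\mu$-strongly convex, and that*

$$\sum_j\sigma(t_j(u))\,\xi_j(u)=-\nabla\Phi(u).\tag{12}$$

*Then there are $x$ and $K$ such that, for $\lambda_{-1}=1$ and every $u\in\mathcal B$, the $j$-th message of the best response to $w(u)$ has decision value $t_j(u)$, and its last $m-2$ coordinates are $\xi_j(u)$.*

*Proof.* Set

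$$x_j=(\bar t_j+\tfrac14,\,0,\,0),\qquad z_j(u)=\big(t_j(u)-u^{\mathsf T}\xi_j(u),\ b(u),\ \xi_j(u)\big),$$

so that $w(u)^{\mathsf T}z_j(u)=t_j(u)$. Let $c_0=5k/128+\sum_j\ell(\bar t_j)$, and define $b(u)>0$ by

$$\tfrac12\|z(u)-x\|^2+\sum_j\ell(t_j(u))=c_0-\Phi(u).\tag{13}$$

Solving Equation 13 gives $b^2=1/64+O(\mu)$, and this function is $O(\mu)$-Lipschitz. For small $\mu$, the map $z$ is therefore well defined and $O(\mu)$-Lipschitz, and all messages have norm at most one. Let $K$ be the convex hull of $\{x\}\cup z(\mathcal B)$.

The sender's cost $H_u(z)=\sum_j\ell(w(u)^{\mathsf T}z_j)+\frac12\|z-x\|^2$ is strictly convex and has a 3-Lipschitz gradient. It suffices to check the first-order optimality condition at $z(u)$ against the points that generate $K$.

For $u'\in\mathcal B$, we have $w(u)^{\mathsf T}z_j(u')=t_j(u')+(u-u')^{\mathsf T}\xi_j(u')$. Convexity of $\ell$, Equations 12 and 13, and strong convexity of $\Phi$ give

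$$H_u(z(u'))\ge c_0-\Phi(u')-(u-u')^{\mathsf T}\nabla\Phi(u')\ge H_u(z(u))+\frac\mu2\|u-u'\|^2.$$

By smoothness of $H_u$,

$$\nabla H_u(z(u))^{\mathsf T}\big(z(u')-z(u)\big)\ge\frac\mu2\|u-u'\|^2-\frac32\|z(u')-z(u)\|^2.$$

The last term is $O(\mu^2)\|u-u'\|^2$, so the right side is non-negative for small $\mu$. Finally,

$$\nabla H_u(z(u))^{\mathsf T}\big(x-z(u)\big)=\sum_j\sigma(t_j)\big(\bar t_j+\tfrac14-t_j\big)-\|z(u)-x\|^2=\frac k8-\frac{5k}{64}+O(\mu)>0.\qquad\square$$

*Proof of Theorem 2.* A ball of radius $1/2$ in $\mathbb R^{m-2}$ contains $2^{m-2}$ points with pairwise distances at least $1/4$. Apply Lemma 1 with $r=1/4$. Then $\log N\ge cm$, and $T_\pi$ maps into the unit ball.

Let $0<\lambda\le\mu^2/2$ and $p\le1/2$, and draw $E\subseteq E(\pi)$ as in Lemma 2. In each class, we construct a sender from $E$ and independent randomness, without reference to $\pi$. For $\lambda_{+1}=\lambda$, the last $m-2$ coordinates of the learner's mean gradient at $w(u)$ will be

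$$G(u)=a\,p\,\big(u-T_\pi(u)\big)\qquad(u\in\mathcal B),\tag{14}$$

where $a>0$ is a sufficiently small universal constant.

*Adversarial games.* Let $y=+1$, $t_j=\bar t_j$, and $\Phi(u)=\mu\|u\|^2$. Define

$$Q(u)=a\Big(pu-\sum_{e\in E}T_e(u)\Big)-\lambda u.$$

For small $a$, this map is bounded by $3\mu$ and is $3\mu$-Lipschitz on $\mathcal B$. Let $\xi_1,\xi_2$ solve

$$\sigma(\tfrac12)\xi_1+\sigma(-\tfrac12)\xi_2=-2\mu u,\qquad\xi_1+\xi_2=-2\mu u-Q(u).$$

The determinant exceeds $0.24$, so Lemma 3 applies. The gradient of the learner's loss is $\sum_j(\sigma(t_j)-1)\xi_j=Q(u)$. Adding $\lambda u$ and averaging over $E$ gives Equation 14.

*Strategic games.* Let $y$ be a fair sign, and let $\omega_{e,v}$ be independent fair signs. Fix a smooth function $\psi$ that equals one on $[0,(\kappa r/4)^2]$ and vanishes beyond $(\kappa r/2)^2$. Set $\psi_e(u)=\psi(\operatorname{dist}(u,\operatorname{conv}V_e)^2)$. The squared distance to a convex set has a 2-Lipschitz gradient, so $\nabla\psi_e$ is bounded and Lipschitz with universal constants. Define

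$$f(u)=\frac{\lambda-ap}{\mu}+\sqrt{2a}\sum_{e\in E}\sum_{v\in V_e}\omega_{e,v}f_{e,v}(u),\qquad g(u)=\sqrt{2a}\sum_{e\in E}\sum_{v\in V_e}\omega_{e,v}\,\psi_e(u)\,v^{\mathsf T}u.$$

By Lemma 1(a), at most two indices $e$ contribute at any point. For small $a$, the functions $f$, $g$, and $\nabla g$ are thus bounded by $\mu$ and are $\mu$-Lipschitz on $\mathcal B$. Apply Lemma 3 with

$$\Phi(u)=\mu\|u\|^2+g(u),\qquad t_1=-\log(1-f),\qquad\xi_1=-(2-f)\nabla\Phi.$$

Equation 12 holds because $\sigma(t_1)=1/(2-f)$.

Averaged over $y$, the gradient of the learner's loss is $(\sigma(t_1)-\frac12)\xi_1=-\frac12f\nabla\Phi$. Wherever $f_{e,v}\ne0$, the function $\psi_e(u)v^{\mathsf T}u$ has gradient $v$. Averaging over the signs $\omega$ therefore gives

$$-(\lambda-ap)u-a\sum_{e\in E}T_e(u).$$

Adding $\lambda u$ and averaging over $E$ again gives Equation 14.

*Part (a).* Take $\lambda=\lambda_{+1}$. For a fixed transformation, the learner's cost has a 1-Lipschitz gradient. The point $u-G(u)$ lies in the unit ball, so

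$$\operatorname{Reg}(w(u))\ge\tfrac12\|G(u)\|^2.$$

Conversely, $G(u)=0$ implies zero regret by convexity. By Lemma 1(b), the equilibrium is unique.

Choose $p=2\sqrt\epsilon/(a\delta r)$, which is at most $1/2$ if $\epsilon_0$ is small. Then regret at most $\epsilon$ implies $\|u-T_\pi(u)\|<\delta r$ and reveals $\pi(N)$. If $n\le cm/\sqrt\epsilon$ with $c$ small, Lemma 2 applies. For some $\pi$, the success probability is at most $2/\sqrt N\le e^{-cm}$.

*Part (b).* Let $\tau\le1/2$ be a small constant, and set $\lambda_0=\tau\mu^2/2$. With probability $\tau$, draw a sender as above, using $p=1/2$ and $\lambda=\lambda_{+1}/\tau$. Otherwise, draw one of two senders with $K=\{x\}$, with equal probability. The first has all messages equal to the first unit vector and is a spammer with probability $\sigma(1)$. The second has all messages equal to the second unit vector and has a fair label.

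Let $F$ be the mean gradient, and let $w=(w_1,w_2,u)$ have regret at most $\epsilon_0$. Put $w'=(1,0,T_\pi(u))\in A_{+1}$ and $\Delta=\|(w_1-1,w_2)\|$. A step from $w$ toward $w'$ with step size $\sqrt{\epsilon_0}$ shows that $F(w)^{\mathsf T}(w-w')\le9\sqrt{\epsilon_0}$.

Since $\sigma'\ge0.1$ on $[-2,2]$, the two fixed senders contribute at least $\Delta^2/40$ to this inner product. The rest of $F$ is $\tau$ times the mean of Equation 4 for the constructed senders, with parameter $\lambda$. That mean is bounded and Lipschitz with universal constants. By Equation 14, the rest contributes at least $\tau(\frac a2\|u-T_\pi(u)\|^2-C\Delta)$. Hence

$$\frac{\tau a}2\|u-T_\pi(u)\|^2\le9\sqrt{\epsilon_0}+C\tau\Delta-\frac{\Delta^2}{40}\le9\sqrt{\epsilon_0}+10C^2\tau^2.$$

Choosing first $\tau$ and then $\epsilon_0$ small gives $\|u-T_\pi(u)\|<\delta r$. The sample can be simulated from $E_1,\dots,E_n$, so Lemma 2 finishes the argument.

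*Part (c).* After rescaling, Theorem 1 for the ball gives an estimate $\hat F$ with uniform error at most $\beta=O(\sqrt{m/n})$, with probability at least $4/5$. Choose $\hat u\in A_{+1}$ with $\operatorname{res}_{\hat F}(\hat u)\le\beta$, and return $w=\Pi_{A_{+1}}(\hat u-\hat F(\hat u))$.

The vector $\nu=\hat u-\hat F(\hat u)-w$ lies in the normal cone of $A_{+1}$ at $w$. Since $\|w-\hat u\|\le\beta$ and $F$ is Lipschitz, $\|F(w)+\nu\|=O(\beta)$. Strong convexity now gives

$$\operatorname{Reg}(w)\le\frac{\|F(w)+\nu\|^2}{2\lambda_{+1}}=O(m/n).\qquad\square$$

In these games, neither player faces a hard learning problem alone. The adversary's best response needs no data. The learner's best response to a fixed transformation is regularized logistic regression, which has a dimension-free rate. The factor $m$ arises only because both conditions must hold at once.

The adversarial games satisfy the hypotheses of Theorem 1 in [1], but we do not use its uniqueness claim. Those hypotheses alone do not imply uniqueness: with $Q(u)=-\lambda u$ in the construction above, every action in part (a) is an equilibrium. The journal version [2] proves uniqueness under stronger conditions.

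## 5 Conclusion

We studied how many examples are needed to find a Nash equilibrium of a game with expected costs. When gradients are bounded and Lipschitz in mean square, one equilibrium costs essentially as much as a uniform estimate of the gradient, on every compact convex action space. Weakly regularized logistic prediction games with general convex perturbation sets inherit a linear dependence on the number of features. Uniqueness of the equilibrium, strongly convex costs, and unlimited computation do not remove it.

Three gaps remain. Theorem 1 leaves a logarithmic factor for general action spaces. For bounded examples, the dependence on the accuracy is not settled here: Theorem 2 places the sample complexity between $m/\sqrt\epsilon$ and $m/\epsilon$. Finally, our hard perturbation sets have exponentially long descriptions, and we claim no lower bound for simple sets such as the boxes used in the experiments of [1].

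## Appendix

*Proof of Lemma 1.* By scaling, assume $r=1$. All distances between the given points then lie in $[1,4]$.

*Step 1: general position.* Select points one at a time, each at distance at least $1/4$ from the affine hull of every set of at most 23 points selected before. The given points that are closer than $1/4$ to one such hull project to a $\frac12$-separated subset of a ball of radius 2 and dimension at most 22. There are at most $9^{22}$ of them. Since $j$ selected points span at most $j^{23}$ hulls, we can select at least $(M/9^{22})^{1/23}$ points.

Let $\kappa=25^{-23}$. For real coefficients on the selected points that sum to zero and have at most 24 nonzero entries, we claim that

$$\Big\|\sum_vc_vv\Big\|\ge\kappa\sum_v|c_v|.\tag{15}$$

Denote the left side by $\Lambda$. The coefficient of the last selected point in the support has absolute value at most $4\Lambda$. Move this coefficient to another point of the support. The support shrinks, the left side becomes at most $17\Lambda$, and $\sum|c_v|$ decreases by at most $8\Lambda$. By induction, $\sum|c_v|\le25^{i-1}\Lambda$ for supports of size $i$, which proves the claim.

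In particular, disjoint sets with at most 24 selected points in total have convex hulls at distance at least $2\kappa$.

Divide the selected points into ordered six-point sets $V_0,\dots,V_N$, discarding any remainder. Move the first point of $V_0$ to the origin. The bound on $N$ holds with $c_1=1/24$ if $M_0$ is large. Set $\delta=\kappa^2/10^4$.

*Step 2: coordinates near a polygon.* Given a sequence of distinct selected points, let $\gamma(s)$ interpolate them linearly at $s=0,1,2,\dots$, and extend $\gamma$ constantly beyond both ends. Let $d_i(u)$ be the distance from $u$ to the segment $\gamma([i,i+1])$. Let $s_i(u)\in[i,i+1]$ be the parameter of the nearest point of that segment. Both functions are 1-Lipschitz. Define

$$\rho(u)=\min_id_i(u),\qquad s(u)=\frac{\sum_i(4\delta-d_i(u))_+\,s_i(u)}{\sum_i(4\delta-d_i(u))_+}\quad\text{if }\rho(u)<4\delta.$$

Call segment $i$ *near* if $d_i(u)<4\delta$. Segments without a common vertex are at least $2\kappa$ apart. Hence at most two segments are near, and if there are two, they are consecutive. If segments $i-1$ and $i$ are both near, Inequality 15 gives $s_i-s_{i-1}\le8\delta/\kappa$. Then $s(u)$ is within $8\delta/\kappa$ of both parameters and of the integer $i$. In all cases,

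$$\|u-\gamma(s(u))\|\le4\delta+32\delta/\kappa\le\kappa/100.\tag{16}$$

On $\{\rho<3.5\delta\}$, the denominator above is at least $\delta/2$. There, $s$ is locally Lipschitz with a universal constant.

*Step 3: the maps.* We use three continuous functions, each of which is linear between the stated ranges:

- $h(\rho)=2$ for $\rho\le\delta$, and $h(\rho)=-2$ for $\rho\ge2\delta$;
- $\chi(\rho)=1$ for $\rho\le2\delta$, and $\chi(\rho)=0$ for $\rho\ge3\delta$;
- $\eta(s)=1$ for $s\le5/2$, and $\eta(s)=0$ for $s\ge3$.

For a polygon $\gamma$ and a weight function $W$, let

$$T[\gamma,W](u)=\chi(\rho(u))\;W(s(u))\;\gamma\big(s(u)+h(\rho(u))\big),\tag{17}$$

with value zero if $\rho(u)\ge3\delta$. Define $T_0$ by the polygon through $V_0$ and the weight $\eta(s)$. Define $T_{(i,j)}$ by the polygon through $V_i$ and then $V_j$, and the weight $\eta(s-6)-\eta(s)$.

Let $f_{e,v}$ be $\chi W$ times the interpolation coefficient of $v$ in $\gamma(s+h)$. By Step 2, this function is Lipschitz with a universal constant, and so is $T_e$. It vanishes if $\rho\ge3\delta$. Among any three elements of $E(\pi)$, two have disjoint sets $V_e$, whose hulls are at least $2\kappa$ apart. This proves (a).

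Now let $\gamma$ be the polygon through $V_0,V_{\pi(1)},\dots,V_{\pi(N)}$. We claim that

$$T_\pi=T[\gamma,\ \eta(s-6N)].\tag{18}$$

The weight $\eta(s-6N)$ is the telescoping sum of $\eta(s)$ and the shifted link weights. It thus suffices to show that each term is unchanged when its short polygon is replaced by $\gamma$.

For a link, use the parameter of the short polygon, whose segments are numbered $0,\dots,10$. If either version of the term is nonzero at $u$, then $s\in(5/2,9)$ in that version, so one of the segments $2,\dots,8$ is near. All near segments of $\gamma$ then belong to the short polygon, and both versions have the same $\rho$ and $s$. The two polygons also agree at $s+h\in(1/2,11)$. The same argument applies to $T_0$, where $s<3$ and $s+h<5$. This proves Equation 18.

*Step 4: approximate fixed points.* Let $s_*=6N+5/2$, and assume $\|u-T_\pi(u)\|<\delta$. If $\rho\ge3\delta$, then $T_\pi(u)=0$ lies on the polygon, at distance at least $3\delta$ from $u$. Hence $\rho<3\delta$.

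Suppose that $s\le s_*$, so that the weight equals one. There are three cases.

- If $\rho\le\delta$, then $T_\pi(u)=\gamma(s+2)$. The vertices with positive coefficients in $\gamma(s+2)$ and in $\gamma(s)$ are disjoint. By Inequalities 15 and 16, $\|u-T_\pi(u)\|\ge\kappa$.
- If $\delta\le\rho\le2\delta$, then $T_\pi(u)$ lies on the polygon, so $\|u-T_\pi(u)\|\ge\delta$.
- If $\rho\ge2\delta$, then $T_\pi(u)=\chi\,\gamma(s-2)$. For $s\le2$, this is the origin, at distance at least $2\delta$ from $u$. For $s>2$, it is a convex combination of vertices that do not occur in $\gamma(s)$, so its distance from $u$ is at least $\kappa$.

Each case contradicts the assumption. Thus $s>s_*$, and $u$ is within $\kappa/100$ of $\operatorname{conv}V_{\pi(N)}$. Let $D(u)$ be the index of a nearest hull $\operatorname{conv}V_i$. This proves (c).

*Step 5: uniqueness.* By Equation 18, $T_\pi$ maps into the convex hull of the points. It has a fixed point by Brouwer's theorem.

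Let $u$ be any fixed point, and write $u=(1-\tau)\gamma(s+h)$ with $1-\tau=\chi(\rho)\,\eta(s-6N)$. Step 4 gives $s>s_*$ and $u\ne0$, so $s<6N+3$. By Inequalities 15 and 16, the coefficient vectors of $u$ and $\gamma(s)$ differ by at most $1/100$ in $l_1$-norm. Here $\tau$ is the coefficient of the origin in $u$. Hence $\tau\le1/100$ and $|h|<2$. It follows that $\delta<\rho<2\delta$, $\chi=1$, and $s=s_*+\tau/2$.

This value of $s$ is far from every integer. Only one segment is therefore near, and $\gamma(s)$ is the orthogonal projection of $u$ onto its line. The comparison of coefficients also places $\gamma(s+h)$ on this segment.

Let $d\ge2\kappa$ be the distance from the origin to the line, and let $s_o$ be the parameter of the origin's projection onto it. Then $|s_o-s_*|\le4$. From $u=(1-\tau)\gamma(s+h)$ we obtain $\rho=\tau d$ and $s=(1-\tau)(s+h)+\tau s_o$. Since $h=6-4\rho/\delta$,

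$$(1-\tau)\Big(6-\frac{4\tau d}\delta\Big)=\tau\Big(s_*+\frac\tau2-s_o\Big).$$

On the interval where $0\le\tau\le1/100$ and $|h|\le2$, the left side has derivative at most $2-7\kappa/\delta<-5$. The right side has derivative at least $-4$. There is thus at most one solution $\tau$, and it determines $s$, $h$, and $u$. This proves (b). $\square$
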